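# Correlating Count Streams in Polylogarithmic Time per Update

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many monitoring applications produce streams of nonnegative counts. The strongest linear correlation between such streams is described by the top singular value and vector of the matrix they form.

In this paper, we show that this value can be maintained within a factor $1\pm\epsilon$, under arbitrary increments, decrements and expirations, in polylogarithmic amortized time per update. A corresponding vector can be reported in amortized time nearly linear in its length. No spectral gap is assumed. In particular, the spectral radius of a weighted undirected graph has a fully dynamic approximation scheme with polylogarithmic update time. Previously published algorithms take polynomial time per update.

We also determine, up to polylogarithmic factors, the space needed to report the vector for $m$ streams of $n\ge m$ observations. It is $m$ for synchronous streams, with or without a sliding window. For asynchronous streams it is $\min(m\sqrt n,m^2)$ without a window and $mn$ with one.

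**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms]: Computations on matrices

**Keywords:** Singular Value Decomposition, Data Streams, Dynamic Graph Algorithms

## 1. INTRODUCTION

Routers count packets, servers count requests, and sensors count events. The measurements may arrive late, be corrected afterwards, and expire. An operator who wants to know how the sources move together needs an answer that stays current, at a cost per measurement close to that of reading it.

Guha, Gunopulos and Koudas [12] formulated this as the problem of maintaining the Singular Value Decomposition (SVD) of synchronous or asynchronous streams. They sought relative error $\epsilon$ with little time and space per update, and proposed a random projection combined with occasional recomputation. For signed data the space goal has since been shown to be unattainable [16]. Whether the top eigenvalue can be approximated in polylogarithmic time per update was asked explicitly by Adil and Saranurak [2], who settled the case in which the matrix only decreases.

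In this paper, we answer both questions for the strongest correlation of *nonnegative* data, such as the router measurements of [12]. Our main result, Theorem 2, maintains the top eigenvalue of a weighted graph, with access to an approximate eigenvector, in polylogarithmic amortized time per edge insertion or deletion. Theorem 3 gives the following bounds for streams, with polylogarithmic factors suppressed.

| Streams | Optimal space | Our space with polylogarithmic update time |
|---|---|---|
| Synchronous, standard or sliding window | $m$ | $m$ |
| Asynchronous, standard | $\min(m\sqrt n,m^2)$ | $n\sqrt m$ (optimal if $n=O(m)$) |
| Asynchronous, sliding window | $mn$ | $mn$ |

The algorithms are randomized and assume that the input does not depend on their coins. The exponents of $\log$ and $1/\epsilon$ are large, and we make no claim about practical performance.

## 2. BACKGROUND AND DEFINITIONS

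### 2.1 Data Stream Models

We use the models of [12]. The streams are the rows of an $m\times n$ matrix $A$, with $m\le n$. A tuple $(i,t,\Delta)$ adds $\Delta$ to $A[i][t]$. *Synchronous* streams deliver the columns one at a time, and answers are due after each column. *Asynchronous* streams deliver tuples in any order, with $\Delta$ of either sign. In the *standard* model $A$ contains all columns. In the *sliding window* model it contains those indexed by the last $n$ values of a clock.

We consider *count streams*, in which every entry of $A$ is a nonnegative integer at all times.

Let $N$ bound $m$, $n$, the stream length, the entries and $1/\epsilon$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\epsilon$. *With high probability* (w.h.p.) means with probability $1-N^{-c}$ for any prescribed constant $c$. We assume that $\epsilon\le 1/32$ is a power of two. It suffices to achieve error $O(\epsilon)$ and then rescale $\epsilon$.

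### 2.2 Correlations and Graphs

Norms are Euclidean or spectral. The order $\le$ is entrywise, $\preceq$ is the semidefinite order, and $M[S]$ is a principal submatrix.

**DEFINITION 1.** *A vector $u\ne0$ is $\epsilon$-principal if $\|A^Tu\|\ge(1-\epsilon)\|A\|\|u\|$. An algorithm tracks $A$ if it maintains $\|A\|$ within a factor $1\pm\epsilon$ and returns an $\epsilon$-principal vector on request. It is fast if its amortized time is $\tilde O(1)$ per tuple and $\tilde O(m)$ per request.*

If the singular values satisfy $\sigma_2\le(1-g)\sigma_1$, the angle between an $\epsilon$-principal vector and the top left singular vector has squared sine at most $2\epsilon/g$.

We identify a list of positively weighted edges with a symmetric matrix. An edge $uv$ of weight $w$ contributes $w(e_ue_v^T+e_ve_u^T)$, and a loop contributes $we_ue_u^T$. Parallel edges are allowed. Edges may have *death times*, in which case $M(t)$ is the matrix of the edges of $M$ with death time greater than $t$.

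We use standard facts about nonnegative matrices. If $0\le X\le Y$, then $\|X\|\le\|Y\|$. The spectral radius $\rho(X)$ of a square $X\ge0$ is an eigenvalue and is at most the largest row sum. Thus a graph $G$ has top eigenvalue $\lambda(G)=\|G\|$. For $s>\lambda(G)$, its *resolvent* $(sI-G)^{-1}=\sum_{i\ge0} G^i/s^{i+1}$ is nonnegative.

**LEMMA 1.** *Let $P\succ0$, and let $B$ be symmetric and supported on $U\times U$. Then $P-B\succeq0$ if and only if $(P^{-1}[U])^{-1}\succeq B$. If $P-B\succ0$, then*
$$\big((P-B)^{-1}[U]\big)^{-1}=(P^{-1}[U])^{-1}-B .$$

*Proof.* The matrix $(P^{-1}[U])^{-1}$ is the Schur complement of $P$ onto $U$. Subtracting $B$ from $P$ subtracts $B$ from this complement. ∎

**THEOREM 1 (MATRIX BERNSTEIN [19]).** *Let $Y_i$ be independent $k_1\times k_2$ matrices with mean zero and $\|Y_i\|\le b$. If $\sum\mathbb E\,Y_iY_i^T$ and $\sum\mathbb E\,Y_i^TY_i$ have norm at most $v$, then*
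$$\Pr\Big[\big\|\textstyle\sum Y_i\big\|\ge a\Big]\le(k_1+k_2)\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).$$

Finally, for nonnegative numbers $a_i$ with sum $a$, comparison with an integral gives
$$\sum_i\frac{a_i}{\max(1,a_1+\dots+a_i)}\le1+\ln\max(1,a).\tag{1}$$

### 2.3 Dynamic and Streaming Approximations

Dynamic matrix inversion approximates the top eigenvalue of an $n\times n$ symmetric matrix in time $O(n^{1.447})$ [17] or $O(n^{1.407})$ [4] per entry update. These bounds are worst case and allow signs, but they remain superlinear even with ideal matrix multiplication. The polylogarithmic bound of [2] requires every update to subtract a positive semidefinite matrix.

Directed densest subgraphs can be maintained in polylogarithmic time [18]. This determines the top singular value of a 0/1 matrix only up to a logarithmic factor [13].

For signed synchronous streams, Price and Xun [16] show that sufficiently small constant error requires $\Omega(m^2)$ bits, even with a constant spectral gap. Hence the projection guarantee announced in [12] cannot hold for all inputs. Space $\tilde O(m^2)$ suffices for synchronous sliding windows [5].

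Several of our ingredients have precedents. Sampled walks sparsify matrix polynomials in [8], and maintain Schur complements and effective resistances in [11, 15]. Hierarchies of sparsifiers on recently touched vertices appear in [7]. Entries are sampled according to row sums in [1, 6]. Recomputing a witness only when it fails is the strategy of [2].

## 3. STREAM RESOLVENTS

Suppose that a graph $G$ has $\lambda(G)<s$ and receives a batch $B$ of new edges. By Lemma 1, whether $\lambda(G+B)\le s$ depends only on $B$ and on the resolvent $H$ of $G$ restricted to the endpoints of $B$. If $\lambda(G+B)<s$, the new restricted resolvent is $H+HBH+HBHBH+\cdots$.

We first show how to monitor the condition under deletions, and then how to sparsify the series. Fix a positive integer $J=O(\log N)$ and a large constant $c_0$, and put
$$\delta=\epsilon/J,\qquad\gamma=\frac{\delta^3}{100J},\qquad L=\lceil c_0\delta^{-1}\ln N\rceil,\qquad\eta=\frac{\gamma}{18(L+1)} .$$

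### 3.1 Recomputations

**LEMMA 2 (WITNESS).** *Let $H$ and $B$ be edge lists on a set $V$ of at most $N$ vertices, with $F$ edges in total, that undergo only deletions. Suppose that $\frac13I\preceq H\preceq\frac2\delta I$ always holds and that the entries of $B$ are at most $N^{O(1)}$. There is a deterministic procedure that, until it halts, maintains a nonzero $y\ge0$ with*
$$y^THBHy\ge(1-2\delta)\,y^THy.\tag{2}$$
*When it halts, $\rho(BH)\le1+\delta/10$. It changes $y$ only $\tilde O(1)$ times and takes total time $\tilde O(|V|+F)$.*

*Proof.* If $V$ is empty, halt. Otherwise work in rounds. A round starts by computing
$$y=\sum_{i=0}^L(BH)^i\mathbf 1,\qquad z=Hy,\qquad\Psi=y^THy,\qquad\Phi=z^TBz .$$
If $\Psi<\delta^{-2}\mathbf 1^TH\mathbf 1$, halt. In that case $\|y\|^2\le6N/\delta^3$. Since $\rho(BH)^L\le\|(BH)^L\mathbf 1\|_\infty\le\|y\|$, the choice of $L$ gives the claimed bound on $\rho(BH)$.

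Otherwise, multiply $BHy\ge y-\mathbf 1$ by $z^T\ge0$. The Cauchy–Schwarz inequality gives
$$\Phi\ge\Psi-y^TH\mathbf 1\ge(1-\delta)\Psi\ge1 .$$

As deletions turn $H,B$ into $H',B'$, maintain
$$D=z^T(B-B')z+2y^T(H-H')Bz .$$
With $Bz$ stored, this takes constant time per deleted edge. We claim that
$$\Phi-D\le y^TH'B'H'y\le\Phi-D/3.\tag{3}$$
The left inequality follows from
$$HBH-H'B'H'\le(H-H')BH+H(B-B')H+HB(H-H').$$
For the right one, note that $H'B'H'$ is at most each of $H'BH$, $HB'H$ and $HBH'$, and average.

While $D\le\delta\Phi$, (3) gives $y^TH'B'H'y\ge(1-\delta)^2\Psi\ge(1-2\delta)y^TH'y$, as required. Once $D>\delta\Phi$, start a new round. The new $y$ is entrywise at most the old one, so by (3) the new $\Phi$ is at most $1-\delta/3$ times the old one. Initially $\Phi\le N^{O(L)}$. Hence there are $O(\delta^{-1}L\log N)$ rounds, each using $O(L)$ matrix-vector products. ∎

### 3.2 Sampling

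Future updates are unknown, so we must extend a sparse resolvent by one vertex at a time. We do so without ever adding an edge between two old vertices.

Given edge lists $M_1,\dots,M_r$, a *walk* $\pi$ takes its $i$-th step along an edge of $M_i$. Its weight $w(\pi)$ is the product of its edge weights, and its death time is the earliest death time of its edges.

**LEMMA 3 (SAMPLE).** *Let $M_1,\dots,M_r$, with $r\le2L+1$, be edge lists on a set $U$ of at most $N$ vertices. Suppose that they have $F$ edges in total, that $M_i$ and $M_{r+1-i}$ are the same list, and that*
$$\|M_aM_{a+1}\cdots M_b\|\le2/\delta\qquad\text{for all }a\le b .$$
*The edges are revealed gradually, while the vertices $u_1,u_2,\dots$ of a set $S\subseteq U$ arrive. When $u_p$ arrives, all walks with both ends in $\{u_1,\dots,u_p\}$ have been revealed. This schedule and the death times are fixed in advance.*

*There is a procedure that, when $u_p$ arrives, outputs edges from $u_p$ to $\{u_1,\dots,u_p\}$. Each output edge is labelled by a walk and inherits its death time. The procedure outputs $\tilde O(|U|)$ edges in total time $\tilde O(|U|+F)$. W.h.p. the final list $\widetilde W$ satisfies*
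$$\big\|\widetilde W(t)-\big(M_1(t)\cdots M_r(t)\big)[S]\big\|\le\eta\qquad\text{for all }t\le2^J .$$

*Proof.* The procedure ignores death times when it samples.

*Estimates.* Define integers $g_0=1$ and $g_{k+1}=\lfloor(1+\frac1{2L+1})g_k\rfloor+1$. For $a\ge0$, let $\operatorname{up}(a)$ be the least $g_k\ge a$. Then
$$\max(1,a)\le\operatorname{up}(a)\le(1+1/r)a+1 .$$
Put $M_{r+i}=M_i$, and let $M_i'$ be the revealed part of $M_i$. Maintain the vectors
$$z_{2r+1}=\mathbf 1,\qquad z_i=\operatorname{up}(M'_iz_{i+1})\quad(i=2r,\dots,1),$$
and write $d=z_{r+1}$ and $f=z_1$. These vectors only increase.

Unroll the inequality $z_i\le(1+1/r)M_iz_{i+1}+\mathbf 1$. Each matrix product that appears splits into at most two products covered by the hypothesis. Therefore
$$\|z_i\|\le Z:=e^2(2r+1)(2/\delta)^2\sqrt{|U|}.$$
In particular, each coordinate changes $O(L\log Z)$ times.

For each $i$ and $v$, keep the terms $w_ez_{i+1}(v')$, over the revealed edges $e=vv'$ of $M_i$, in a search tree with partial sums. A change of $z_{i+1}(v')$ updates one term per incident edge. The total cost is $\tilde O(|U|+F)$.

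*Trials.* When $u$ arrives, perform $Kd(u)f(u)$ independent trials, where $K=\Theta(\eta^{-2}\log^2N)$ is an integer. A trial starts at $u$. At step $i$, from vertex $v$, it follows the revealed edge $e=vv'$ of $M_i$ with probability $w_ez_{i+1}(v')/z_i(v)$. It aborts with the remaining probability. If it completes $r$ steps at a vertex $u'$ that has arrived, it outputs the edge $uu'$ with weight $1/(Kd(u)d(u'))$.

By monotonicity and Cauchy–Schwarz, the total number of trials is at most $KZ^2=\tilde O(|U|)$.

*Accuracy.* The step probabilities telescope, so a trial produces a given walk $\pi$ from $u$ to $u'$ with probability $w(\pi)d(u')/f(u)$. The expected total weight output for $\pi$ is therefore $w(\pi)$. Each unordered pair of vertices is handled once, and $M_1(t)\cdots M_r(t)$ is symmetric. Hence $\widetilde W(t)$ has the correct mean.

Let $X$ be the contribution of one trial to $\widetilde W(t)$. Then $\|X\|\le1/K$, and $X^2$ is diagonal. Put $W=M_1\cdots M_r$. When the pair $\{v,u_q\}$ is handled,
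$$d(v)\ge\max\Big(1,\sum_{q'\le q}W(v,u_{q'})\Big).$$
So by (1), the entry of $\sum\mathbb E X^2$ at $v$ is at most
$$\frac1K\sum_q\frac{W(v,u_q)}{\max\big(1,\sum_{q'\le q}W(v,u_{q'})\big)}\le\frac{1+\ln Z}K .$$
Apply Theorem 1 to the matrices $X-\mathbb EX$ and take a union bound over $t$. ∎

### 3.3 Discussion

In a hierarchy of dynamic sparsifiers, one change at a level typically causes several changes at the next, and these factors multiply. Lemma 3 avoids this in two ways.

First, its output size depends on the number of *vertices* and not on the number of input edges. Second, once a set of vertices has arrived, the sparsifier on that set undergoes only deletions. The next level can absorb these through Lemma 2, and each edge is deleted only once. We can therefore afford logarithmically many levels.

## 4. THE COUNTSVD ALGORITHM

Combining the two procedures gives the main result.

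**THEOREM 2.** *Let $G$ be an initially empty graph on at most $N$ vertices. Fix a sequence of at most $N$ operations, each of which inserts an edge of integer weight in $[1,N]$, deletes an edge, or queries a vertex set $Q$. Let $E$ bound the number of live edges and the size of a query. There is an online algorithm with the following properties w.h.p.*

1. *After every operation it reports $\lambda(G)$ within a factor $1\pm\epsilon$.*
2. *If $G\neq0$, a query returns $z\in\mathbb R^Q$ such that, for some $x\ne0$,*
$$x^TGx\ge(1-\epsilon)\lambda(G)\|x\|^2\qquad\text{and}\qquad\|z-x_Q\|\le\epsilon\|x\|.$$
3. *It takes amortized time $\tilde O(1)$ per update and $\tilde O(1+|Q|)$ per query, and space $\tilde O(E)$.*

We first describe a structure that compares $\lambda(G)$ with one threshold $\theta$. Divide all weights by $\theta$, so that the threshold is 1. Follow each update with an empty query, so that answers are needed only at queries.

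An insertion *names* its endpoints, and a query names $Q$. Number the operations $1,\dots,2^J$, and form the binary tree of dyadic intervals. For a node $\nu$ with interval $I_\nu$, define:

- $S_\nu$, the vertices named during $I_\nu$, and $S_\nu(t)$, those named during $I_\nu$ up to time $t$;
- $G_\nu(t)$, the edges inserted before $I_\nu$ and still alive after operation $t$.

If $\mu$ is a child of $\nu$, then $G_\mu=G_\nu+B_\mu$, where $B_\mu$ lists the edges inserted during $I_\nu$ before $I_\mu$ begins. Let $V_\mu$ be their endpoints. Note that $V_\mu\subseteq S_\nu(t)$ throughout $I_\mu$.

Put $s_j=1+j\delta$ and $R_\nu(s)=(sI-G_\nu(t))^{-1}$. A node may become *open*, and it then stays open until its interval ends. An open node $\nu$ of depth $j$ keeps an edge list $H_\nu^s$, called a *sketch*, for each scale $s\in\{s_{j+1},\dots,s_J\}$. By time $t$, all sketch edges within $S_\nu(t)$ have been listed, and those of their death times that are at most $t$ are known. The root is always open. Figure 1 gives the algorithm.

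```
Algorithm CountSVD(operation t) {
  if t deletes an edge, give that edge death time t
  at the root, for each newly named vertex and each scale s,
      list a loop of weight 1/s that never dies
  for j = 1, ..., J {
    μ = node of depth j containing t;  ν = parent of μ
    if μ is not open {
      start or continue Witness on B_μ and on the sketch
          of ν at scale s_j, restricted to V_μ
      if Witness has not halted, return HIGH
      open μ and start its samplers
    }
    give the samplers of μ the unseen vertices of S_μ(t)
    record the deaths in the sketches of μ
  }
  return LOW
}
```
**Figure 1: Algorithm CountSVD for one threshold.**

Suppose that $\mu$ opens at time $t_0$. For each of its scales $s$, take the lists $H=H^s_\nu(t_0)$ and $B=B_\mu(t_0)$ on $U=S_\nu$. Here $H$ includes the edges that $\nu$ will list later, provided that their death times exceed $t_0$. For $\ell=0,\dots,L$, run Sample on the product $H(BH)^\ell$, with $S=S_\mu$. The sketch $H_\mu^s$ is the union of the outputs.

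The interior vertices of these walks lie in $V_\mu$, so the walks are revealed in time for Lemma 3. The behavior of a node never depends on its descendants.

### 4.1 Accuracy

In the next lemma, $H_\nu^s$ denotes the final list on all of $S_\nu$.

**LEMMA 4.** *W.h.p. the following holds for every node $\nu$ of depth $j$, each of its scales $s$, and every time $t$ at which it is open:*
$$\lambda(G_\nu(t))\le s_j+\delta/4,\tag{4}$$
$$R_\nu(s+j\gamma)[S_\nu]\preceq H_\nu^s(t)\preceq R_\nu(s-j\gamma)[S_\nu].\tag{5}$$
*Moreover, all calls to Witness and Sample satisfy the hypotheses of Lemmas 2 and 3.*

*Proof.* If (4) holds, $s\ge s_{j+1}$ is a scale, and $|s'-s|\le J\gamma$, then the eigenvalues of $s'I-G_\nu(t)$ lie in $[\delta/2,3]$. Together with (5), this gives
$$\tfrac13I\preceq R_\nu(s')\preceq\tfrac2\delta I,\qquad\tfrac13I\preceq H^s_\nu(t)\preceq\tfrac2\delta I.\tag{6}$$

We use induction on the depth. At the root, $G_\nu=0$ and the sketches are exact. Let $\mu$ have depth $j$ and parent $\nu$. Condition on the coins of the proper ancestors of $\mu$, and assume the claim for them. This fixes the opening time of $\mu$ and the entire input of its samplers.

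*Proof of (4).* Witness runs on $H=H_\nu^{s_j}[V_\mu]$ and $B=B_\mu$. Both undergo only deletions, and (6) applies. Put $c=1+\delta/10$ and $s'=s_j+J\gamma$. When Witness halts,
$$B/c\preceq H^{-1}\preceq\big(R_\nu(s')[V_\mu]\big)^{-1}.$$
Lemma 1 gives $\lambda(G_\nu+B/c)\le s'$, and so $\lambda(G_\mu)\le cs'\le s_j+\delta/4$. Later deletions preserve this bound.

*Proof of (5).* Fix a scale $s\ge s_{j+1}$ and a time $t$ at which $\mu$ is open. Now write $H=H_\nu^s(t)$, $B=B_\mu(t)$, $U=S_\nu$ and $s_\pm=s\pm(j-1)\gamma$. Invert (5) for $\nu$, subtract $B$, and apply Lemma 1:
$$\big(R_\mu(s_-)[U]\big)^{-1}\preceq H^{-1}-B\preceq\big(R_\mu(s_+)[U]\big)^{-1}.\tag{7}$$
By (4) for $\mu$, the left side is at least $\frac\delta2I$.

Hence $\Gamma=H^{1/2}BH^{1/2}$ satisfies $I-\Gamma\succeq\frac\delta2H\succeq\frac\delta6I$. Since $\Gamma$ is similar to the nonnegative matrix $BH$, its norm equals its top eigenvalue. Thus $\|\Gamma\|\le1-\delta/6$.

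Every alternating product of $H$ and $B$ has the form $H^{\pm1/2}\Gamma^iH^{\pm1/2}$, so it has norm at most $2/\delta$. At the opening time, this verifies the hypothesis of Lemma 3. At every time it also gives
$$\Big\|(H^{-1}-B)^{-1}-\sum_{\ell=0}^LH(BH)^\ell\Big\|\le\frac{12}{\delta^2}(1-\delta/6)^{L+1}\le\frac\gamma{18}.$$
The $L+1$ samplers add error at most $\gamma/18$. By (7),
$$R_\mu(s_+)[S_\mu]-\tfrac\gamma9I\preceq H_\mu^s(t)\preceq R_\mu(s_-)[S_\mu]+\tfrac\gamma9I .$$
For arguments within $J\gamma$ of $s$,
$$R_\mu(a)-R_\mu(a+\gamma)=\gamma R_\mu(a)R_\mu(a+\gamma)\succeq\tfrac\gamma9I.$$
This proves (5) for $\mu$. A union bound over the $N^{O(1)}$ samplers completes the proof. ∎

Each level thus spends one scale to certify a margin for the remaining scales, and the errors of different levels only add.

**LEMMA 5.** *Assume the conclusion of Lemma 4. Consider a query $Q$, and let $\lambda=\lambda(G)$. If the answer is LOW, then $\lambda\le1+2\epsilon$. If it is HIGH, let $y$ be the witness at the node $\mu$ of depth $j$ where the loop stopped, let $\nu$ be the parent of $\mu$, and let $z=H_\nu^{s_j}(t)y$. Then some $x\ne0$ satisfies*
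$$x^TGx\ge(1-7\delta-\delta\lambda)\|x\|^2,\qquad\|z_Q-x_Q\|\le\delta\|x\|.$$
*In particular, $\lambda\ge1-8\epsilon$.*

*Proof.* For LOW, apply (4) to the leaf, whose graph is $G$.

For HIGH, extend $y$ by zeros. Write $H=H_\nu^{s_j}(t)$, $B=B_\mu(t)$ and $U=S_\nu$, and put $x=R_\nu(s_j)y\ge0$. Then $\|y\|\le3\|x\|$, and
$$y^Tx=s_j\|x\|^2-x^TG_\nu x\le3\|x\|^2.$$
Both $H$ and $R_\nu(s_j)[U]$ lie between $R_\nu(s_j+J\gamma)[U]$ and $R_\nu(s_j-J\gamma)[U]$. They therefore differ by at most $8J\gamma/\delta^2=0.08\delta$ in norm. It follows that
$$\|z-x_U\|\le\tfrac\delta4\|x\|,\qquad|y^THy-y^Tx|\le\delta\|x\|^2 .$$
Since $\|B\|\le\lambda$, the first bound gives $|z^TBz-x^TBx|\le\delta\lambda\|x\|^2$. Substituting into (2),
$$x^TBx\ge y^Tx-(7\delta+\delta\lambda)\|x\|^2 .$$
Add $x^TG_\nu x$ to both sides, and use $G\ge G_\nu+B$, $x\ge0$ and $s_j\ge1$. The last claim follows from $\lambda\ge1-7\delta-\delta\lambda$. ∎

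### 4.2 Performance

*Proof of Theorem 2.* A nonempty graph has $1\le\lambda(G)\le N^2$. Run one copy of Figure 1 for each threshold $\theta=\frac12(1+\epsilon)^i$, up to the first that exceeds $2N^2$. Report the largest threshold that answers HIGH, or 0 if the graph is empty. The next threshold answers LOW, so Lemma 5 gives properties 1 and 2 with error $O(\epsilon)$.

For the running time, let the *size* of an operation be one plus the number of vertices it names. Let the size of a node be the total size of its operations.

By Lemma 3, a node with parent $\nu$ lists $\tilde O(|S_\nu|)$ edges, and the hidden factor does not depend on the depth. The work of a node has four parts.

- Witness takes time nearly linear in the parent's size and number of sketch edges, by Lemma 2.
- The samplers obey the same bound, by Lemma 3.
- Deaths are propagated by pointers from each edge to the sampled walks that use it. This costs $O(L)$ per walk. A new walk that uses a dead edge receives its death time immediately.
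- While the node is not open, it maintains the vector $z$ of Lemma 5 on $S_\nu(t)$. This costs $O(1)$ per listed or deleted edge of the parent, plus $\tilde O(1)$ recomputations. A query then reads off $z_Q$.

So the work of a node is $\tilde O(1)$ times the size of its grandparent, or of the root if it has no grandparent. Each node has at most four grandchildren, and each operation belongs to $J+1$ nodes. The total time is therefore $\tilde O(1)$ times the total size of the operations.

To bound the space, restart whenever the sizes of the new operations add up to $E$, and reinsert the live edges. Each run then has total size $O(E)$, so it takes time and space $\tilde O(E)$, with $J=O(\log N)$.

Finally, all arithmetic can be exact. Sampled weights have the form $1/(Kg_kg_{k'})$, and only $\tilde O(1)$ of the integers $g_k$ are used. Together with the root weights and the scaled input weights, they have a common denominator of $\tilde O(1)$ bits. Every other quantity is a sum of products of $O(L)$ such numbers and integers of $\tilde O(1)$ bits, or a ratio of two such sums. Hence all numbers have $\tilde O(1)$ bits. ∎

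**COROLLARY 1.** *A nonnegative matrix with at most $E$ nonzero entries at any time has a fast tracking algorithm that uses space $\tilde O(E+m)$.*

*Proof.* Apply Theorem 2 to $G=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, for which $\lambda(G)=\|A\|$. A modification is a deletion followed by an insertion, and expirations are deletions.

On a request, query the $m$ row vertices. Normalize the vector $x=(a,b)$ of Theorem 2, so that $2a^TAb\ge(1-\epsilon)\|A\|$. Since $2\|a\|\|b\|\le1$, the vector $a$ is $\epsilon$-principal. Also $\|a\|\ge(1-\epsilon)/2$, so the returned vector is $O(\epsilon)$-principal. ∎

## 5. SPACE EVALUATION

Corollary 1 stores the matrix. We now determine when this can be avoided.

**THEOREM 3.** *Count streams can be tracked w.h.p. in the following space.*

1. *$\tilde O(m)$ for synchronous streams in either model, by a fast algorithm.*
2. *$\tilde O(\min(m\sqrt n,m^2))$ for asynchronous streams in the standard model, or $\tilde O(n\sqrt m)$ by a fast algorithm.*
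3. *$\tilde O(mn)$ for asynchronous sliding windows, by a fast algorithm.*

*For a sufficiently small constant $\epsilon$, reporting a single $\epsilon$-principal vector with probability $2/3$ requires $\Omega(m)$, $\Omega(\min(m\sqrt n,m^2))$ and $\Omega(mn)$ bits, respectively.*

The third upper bound is Corollary 1. For the others we maintain a sparse random substitute for the data. Its coins are independent of those of Theorem 2, and its weights are integers of size $N^{O(1)}$ after scaling. Below, $K$ is a sufficiently large integer of size $\tilde O(1)$.

### 5.1 Synchronous Streams

Let $C=AA^T$. For each $\theta\in\{1,4,16,\dots,N^{O(1)}\}$, divide the columns by $\sqrt\theta$ and cut the sequence of nonzero columns into blocks as follows.

When a column $a$ arrives, tentatively add it to the current block. Let $C_b$ be the sum of $aa^T$ over that block, and let $p$ be its number of nonzero rows. Let $d(v)$ be the least power of two that is at least $\max(1,(C_b\mathbf 1)(v))$. The *cost* of $a$ is $\langle a,d\rangle^2$.

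The block *overflows* if its total cost now exceeds $16p$. In that case, close the block without $a$, discard all earlier blocks, and try $a$ in a new block. If $a$ overflows that block too, discard $a$ and everything before it. Call $\theta$ *valid* if no column of the current window has been discarded.

**LEMMA 6.** *Every $\theta\ge\|C\|$ is valid.*

*Proof.* Suppose that $\|C_b\|\le1$. On the $p$ nonzero rows, $d\le2(\mathbf 1+C_b\mathbf 1)$ has norm at most $4\sqrt p$. Since $d$ only increases, the total cost is at most $d^TC_bd\le16p$. So an overflow implies $\|C_b\|>1$.

A column is discarded only because of an overflowing block that contains no earlier column. If the discarded column is in the window, so is that block, and then $\|C\|>\theta$. ∎

For each accepted column $a$, perform $k=\lceil K\langle a,d\rangle^2\rceil$ independent trials. A trial picks the ordered pair $(u,v)$ with probability $Ka(u)d(u)a(v)d(v)/k$, and otherwise does nothing. A picked pair creates the edge
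$$\frac{e_ue_v^T+e_ve_u^T}{2Kd(u)d(v)}.$$
The edge is deleted when its column expires or is discarded. Let $\widetilde C$ be the resulting graph.

The trials of a column have total mean $aa^T$, and each has norm at most $1/K$. Their second moments sum to a diagonal matrix whose entry at $v$ is at most $a(v)\|a\|_1/(Kd(v))$. The numerator is the increase in $(C_b\mathbf 1)(v)$. By (1), these entries total $O(\log N)/K$ over the two stored blocks. Theorem 1 now shows that w.h.p. $\|\theta\widetilde C-C\|\le\epsilon\theta$ whenever $\theta$ is valid.

A block creates at most $16Kp$ edges in expectation, and hence $O(Km)$ edges w.h.p. Its number of trials is at most $16Kp$ plus its number of columns, which is $\tilde O(1)$ per nonzero entry.

Apply Theorem 2 to each $\widetilde C$, and answer from the smallest valid $\theta$. If $C\ne0$, then $\theta\le4\|C\|$ by Lemma 6, so the relative error is $O(\epsilon)$. If $C=0$, then $\widetilde C=0$. This proves part 1, since the standard model is a window from which nothing expires.

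### 5.2 Asynchronous Streams

We combine precision sampling [3] with bit counters [10]. Let $q$ be a power of two in $[N^{-O(1)},N^{O(1)}]$, and let $p=\max(1,q/\epsilon)$. Give each cell $e$ a uniform value $\alpha_e\in\{1/p,2/p,\dots,1\}$. These values are $k$-wise independent, for an even $k=\Theta(\log N)$.

For a matrix $X\ge0$ whose entries are multiples of $\epsilon$, define
$$[X]_e=\begin{cases}\max(X_e,q)&\text{if }X_e\ge q\alpha_e,\\0&\text{otherwise.}\end{cases}$$
The error $[X]_e-X_e$ has mean zero, magnitude at most $q$, and variance at most $qX_e$.

**LEMMA 7.** *Let $\sigma=\|X\|$, and let $[X]'$ be an independent copy of $[X]$. W.h.p.:*

(a) *if $q\le\sigma/(K\sqrt n)$, then $\|[X]-X\|\le\epsilon\sigma$;*

(b) *if $q\le\sigma/(K\sqrt m)$, then $\|[X][X]'^T-XX^T\|\le\epsilon\sigma^2$.*

*Proof.* First assume full independence. For (a), all row and column sums of $X$ are at most $\sigma\sqrt n$. Theorem 1 applies with $v=\sigma^2/K$ and $b=q$.

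For (b), let $a_j$ be column $j$ of $X$, and let $\xi_j,\xi_j'$ be its two error vectors. Put $V_j=\mathbb E\,\xi_j\xi_j^T\preceq q\operatorname{diag}(a_j)$, so that $\operatorname{tr}V_j\le q\sigma\sqrt m\le\sigma^2/K$. The total error is the sum of the independent, mean zero matrices
$$Y_j=\xi_ja_j^T+a_j\xi_j'^T+\xi_j\xi_j'^T.$$
They satisfy
$$\mathbb E\,Y_jY_j^T=\mathbb E\,Y_j^TY_j=\|a_j\|^2V_j+(\operatorname{tr}V_j)a_ja_j^T+(\operatorname{tr}V_j)V_j .$$
Summed over $j$, the three terms have norm at most
$$q\sigma\Big(\sum_j\|a_j\|^4\Big)^{1/2}\le q\sigma^3\sqrt m,\qquad\sigma^4/K,\qquad q^2\|XX^T\mathbf 1\|_\infty\le q^2\sigma^2\sqrt m .$$
Each is at most $\sigma^4/K$.

By Chernoff's bound, $\|\xi_j\|^2>2\sigma^2/K$ has probability at most $e^{-K/3}$. Outside these events, $\|Y_j\|=O(\sigma^2/\sqrt K)$, and always $\|Y_j\|\le N^{O(1)}\sigma^2$. Truncating the $Y_j$ at the former bound thus shifts their total mean by at most $N^{O(1)}e^{-K/3}\sigma^2$. Apply Theorem 1 to the truncated, centered matrices.

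In either case, let $\Xi$ be the error matrix and let $a$ be half the claimed bound. Always $\|\Xi\|\le N^ca$ for a constant $c$. For large enough $K$, we have shown that $\Pr[\|\Xi\|>a]\le N^{-ck}$. Hence $\mathbb E\operatorname{tr}(\Xi\Xi^T)^{k/2}\le2Na^k$. This moment is the same under $k$-wise independence, and Markov's inequality finishes the proof. ∎

**LEMMA 8.** *Let $\beta\ge1$. In space $\tilde O(\beta)$ and time $\tilde O(1)$ per tuple, one can explicitly maintain a matrix $\widetilde A\ge0$ with $\tilde O(\beta)$ nonzero entries. W.h.p., whenever $\sum_eA_e\le\beta q$,*
$$[A]\le\widetilde A\le[(1+3\epsilon)A].$$

*Proof.* Let $c_e$ be $1/\alpha_e$ rounded up to a multiple of $\epsilon$, and put $Y_e=c_eA_e$. Use $O(\log N)$ independent tables, each of which hashes the cells pairwise independently into $b$ buckets. Cell names have $\ell=O(\log N)$ bits. A bucket stores the total $y$ of its values $Y_e$ and, for each bit position, the total over its cells with that bit set.

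A weighted majority vote in each position gives a name $e$. Let $y^-$ be the sum of the $\ell$ minority totals. Every other cell disagrees with $e$ somewhere, so $y-y^-\le Y_e\le y$. The bucket *certifies* $e$ if $y\ge q$ and $y^-\le\epsilon y/2$. In that case
$$A_e\le y\alpha_e\le(1+3\epsilon)A_e .$$

Set $\widetilde A_e=\max(y\alpha_e,q)$, using the first table that certifies $e$, and set $\widetilde A_e=0$ if none does. The upper bound on $\widetilde A$ always holds. A tuple changes $O(\log N)$ buckets, and hence $O(\log N)$ entries.

For the lower bound, it suffices to certify every cell with $Y_e\ge q$. The sum $\Sigma=\sum_e\min(1,Y_e/q)$ has mean $O(\beta\log N)$. Its terms lie in $[0,1]$, so expanding the power gives $\mathbb E\,\Sigma^k\le(\mathbb E\Sigma+k)^k$. Thus $\Sigma=O(\beta\log N)$ w.h.p., and we can choose $b=\tilde O(\beta)$ with $b\ge4\ell\Sigma/\epsilon$.

Condition on the values $\alpha_e$, and apply Markov's inequality to the terms of $\Sigma$ that collide with $e$. In each table, with probability at least $1/2$, the other cells in the bucket of $e$ total at most $\epsilon q/(2\ell)$. Then $e$ is certified. So w.h.p. some table certifies it. ∎

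Run Lemma 8 for every $q$, keep the sum of the entries in a counter, and use the least $q\ge\sum_eA_e/\beta$. If $A\neq0$, then $q\le2\|A\|\sqrt{mn}/\beta$.

With $\beta=2Kn\sqrt m$, Lemma 7(a) and monotonicity of the norm give
$$\|\widetilde A-A\|\le\|[A]-A\|+\|[(1+3\epsilon)A]-[A]\|=O(\epsilon)\|A\|.$$
Applying Corollary 1 to each $\widetilde A$ gives the fast algorithm.

With $\beta=2Km\sqrt n$ and two independent copies, Lemma 7(b) gives in the same way
$$\|\widetilde A\widetilde A'^T-AA^T\|=O(\epsilon)\|A\|^2 .$$
The power method, applied to this product in factored form, then finds the value and an $O(\epsilon)$-principal vector in space $\tilde O(m\sqrt n)$.

Finally, space $\tilde O(m^2)$ suffices by a known result [9]. For a scaled $n\times\tilde O(m)$ sign matrix $S$ with $\tilde O(m)$-wise independent entries, w.h.p. $\|u^TAS\|=(1\pm\epsilon)\|u^TA\|$ for all $u$, and $AS$ is maintained by linearity. This proves part 2.

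### 5.3 Lower Bounds

Let $\epsilon=2^{-12}$ and let $m$ be large. Let $X$ be a uniformly random 0/1 matrix with columns $X_j$, and let $\Pi$ be the memory contents after reading it. All mutual informations are conditioned on the algorithm's coins.

**LEMMA 9.** *Let $Y$ be side information independent of $X_j$. Suppose that, given $Y$, one can continue the stream so that with probability $1-o(1)$ the matrix consists of $X_j$ and a remainder of squared norm at most $\epsilon m$. Then $I(\Pi;X_j\mid Y)=\Omega(m)$.*

*Proof.* With probability $1-o(1)$ we also have $\|X_j\|^2\ge m/3$. An $\epsilon$-principal unit vector $u$ then satisfies
$$\langle u,X_j\rangle^2\ge(1-\epsilon)^2\|X_j\|^2-\epsilon m\ge(1-5\epsilon)\|X_j\|^2 .$$
So $u$ or $-u$ is within squared distance $10\epsilon$ of $X_j/\|X_j\|$.

Guess that bit $i$ is 1 when $|u_i|\ge1/(2\sqrt m)$. Each wrong guess contributes at least $1/(4m)$ to the squared distance, so at most $40\epsilon m$ guesses are wrong. Including the failure events, the expected fraction of wrong guesses is below $0.4$. Fano's inequality gives the claim. ∎

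A single column gives the bound $\Omega(m)$.

For asynchronous sliding windows, let $Y$ be the columns after $j$. Cancel them by decrements, and advance the clock until the columns before $j$ expire. Lemma 9 and the chain rule give $I(\Pi;X)=\Omega(mn)$.

For the standard model we adapt the augmented row indexing argument of Konrad [14]. By ignoring columns, assume that $n\le\epsilon m^2/4$. Split the rows into $g=\lceil\sqrt{4n/\epsilon}\,\rceil$ groups, each of size at most $2m/g$. Independently choose a uniform group $h_j$ for each column. Let $Z_j$ be the part of $X_j$ in that group, and let $O_j$ be the rest.

Fix $j$, and cancel $O_i$ for all $i\ne j$. The columns other than $j$ now form a block diagonal matrix, up to permutation. With probability $1-o(1)$, each block has at most $2n/g$ columns, so the squared norm is at most $4mn/g^2\le\epsilon m$. Hence
$$\Omega(m)\le I(\Pi;X_j\mid O_{-j},h_{-j})\le g\,I(\Pi;Z_j\mid O,h).$$
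The first inequality is Lemma 9. The second is the chain rule over the $g$ independent parts of $X_j$, since conditioning on all the other parts can only increase each term.

The $Z_j$ are independent given $(O,h)$. Summing over $j$ gives
$$I(\Pi;Z\mid O,h)=\Omega(mn/g)=\Omega(m\sqrt n).$$
This completes the proof of Theorem 3. ∎

## 6. CONCLUSIONS

We have shown that the strongest linear correlation of count streams, and the spectral radius of a weighted graph, can be maintained within $1\pm\epsilon$ in polylogarithmic amortized time per update. We have also determined the space needed to report the correlation in each stream model of [12].

Our time bound uses nonnegativity throughout, and it does not cover signed or centered data or the lower singular values. We leave open these cases, as well as worst-case bounds, inputs that adapt to the algorithm's answers, and a fast algorithm with optimal space for standard asynchronous streams with $n\gg m$.
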